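# Separating Computational and Statistical Differential Privacy by Polynomial Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** A mechanism satisfies simulation-based computational differential privacy (SIM-CDP) if it is indistinguishable from a differentially private mechanism, called its simulator. Bun, Chen and Vadhan (TCC 2016) gave a task in the client-server model that has an efficient SIM-CDP mechanism but no efficient differentially private one. Their simulator needs only an **NP** oracle. We ask how expensive statistical privacy can be on a task where computational privacy is cheap.

The answer is polynomial space. Assuming sub-exponentially secure obfuscation and keyless hashing, together with zaps, we give a task with an efficient SIM-CDP mechanism for which every differentially private mechanism is **PSPACE**-hard under polynomial-hierarchy reductions. Conversely, polynomial space suffices for every privately solvable task with efficiently computable utility, up to an inverse-polynomial loss. The underlying hardness uses no cryptography, and it shows that all privately solvable tasks have efficient private mechanisms if and only if $\mathbf{BPP}=\mathbf{PSPACE}$.

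## 1 Introduction

Differential privacy [DMNS06] protects individuals against adversaries of unlimited power. Mironov et al. [MPRV09] introduced relaxations that protect only against efficient adversaries. The simulation-based one, SIM-CDP, requires the output of a mechanism to be computationally indistinguishable from that of a differentially private *simulator*. The definition places no bound on the simulator's resources.

In the client-server model, where one trusted curator holds the data, Groce, Katz and Yerukhimovich [GKY11] found several barriers to exploiting this relaxation. Bun, Chen and Vadhan [BCV16] then constructed a task on which SIM-CDP is efficient and differential privacy is infeasible. They pointed out that infeasibility is the most one can prove here: when the utility function is efficiently computable, the simulator itself solves the task. Ghazi et al. [GIK+23] later obtained outright impossibility, necessarily by moving to the weaker indistinguishability-based definition.

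This leaves a quantitative question that, to our knowledge, has not been considered.

> *If a task has an efficient SIM-CDP mechanism, how much computation can it take to solve it with differential privacy?*

The natural guess is that an **NP** oracle suffices. Good answers can be recognized efficiently, so the oracle can find one. The simulator of [BCV16] only forges a signature. The exponential mechanism [MT07] with an efficiently computable score can also be sampled with an **NP** oracle [BGP00]. We show that the guess is false unless the polynomial hierarchy contains all of **PSPACE**.

**Theorem 1 (Main (Informal)).** *Assume zaps for* **NP**, *sub-exponentially secure indistinguishability obfuscation, and sub-exponentially secure keyless multi-collision-resistant hashing. Then there is a task with an efficiently computable utility function such that:*

1. *An efficient SIM-CDP mechanism solves it with overwhelming probability.*
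2. *So does a differentially private mechanism running in polynomial space.*
3. *If a differentially private mechanism that solves it with probability $2/3$ can be sampled efficiently using an oracle $\mathcal O$, then $\mathbf{PSPACE}\subseteq\mathbf{PH}^{\mathcal O}$.*

*With no assumptions, Items 2 and 3 hold for a task that is solvable in polynomial time without privacy.*

In particular, even a $\#\mathbf P$ oracle does not suffice unless the counting hierarchy equals **PSPACE**. Item 3 does not depend on tight privacy parameters. The mechanisms in Items 1 and 2 have any desired constant $\varepsilon$ and negligible $\delta$, whereas hardness holds for polynomially large $\varepsilon$ and $\delta=1/n^2$.

In Sect. 4 we prove the matching upper bound. Any differentially private mechanism for an efficiently computable utility function can be replaced by one that runs in polynomial space, with the same $\varepsilon$ and an inverse-polynomial loss in $\delta$ and in success probability. It follows that privacy never needs super-polynomial time exactly when $\mathbf{BPP}=\mathbf{PSPACE}$ (Corollary 1).

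The theorem of [BCV16] remains stronger in other respects. It uses weaker assumptions, its simulator satisfies pure privacy, and its hardness holds for every polynomial number of rows. Ours holds up to a polynomial fixed in advance, and our SIM-CDP task needs polynomial-length advice. Both tasks are artificial, and it would be interesting to find hardness beyond **NP** in a natural one.

*Going beyond earlier hardness results.* The computational lower bounds for differential privacy that we know of rest on cryptography [DNR+09, UV11, Ull13, BCV16, GGK+26], on **NP**-hardness (e.g. [HMSV26]), or on other assumptions that fail if $\mathbf P=\mathbf{NP}$. For private learning and linear programming, the power of an **NP** oracle has been noted as a barrier to stronger results [NRW19, CZ26]. Our lower bound remains meaningful if $\mathbf P=\mathbf{NP}$. Hardness beyond **NP** is known for *verifying* that a given program is private [GNP20, BGG22], but those results do not say that any task requires an expensive mechanism.

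*Our Construction and Techniques.* The dataset holds interlocking transcripts of the interactive proof for **PSPACE** [LFKN92, Sha92, She92]. They form a table in which each individual holds $m$ claims for every round, or *layer*. Each claim carries a *tag*, the challenge at which it checks the claims of the preceding layer. The task is to choose one layer and output a short list containing a tag from each of its $m$ columns. Without privacy, one simply reads off the tags.

Suppose the transcripts prove a true statement. Then their challenges can be independent and random. We take $m\gg n^2$, and the fingerprinting method of Bun, Ullman and Vadhan [BUV14] shows that no private mechanism can produce the list.

Suppose instead that they prove a false statement. Then there is a last layer with a popular false claim. Every popular tag in the next layer must be one of the few points where that claim's polynomial meets the true polynomial. A single privately selected claim therefore reveals all $m$ tags at once, provided the curator can compute the true polynomial.

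A dataset contains one table arguing that a formula is true and another arguing that it is false, and the mechanism may answer for either. The task is therefore always solvable, but any solution betrays which table is lying.

To obtain an efficient SIM-CDP mechanism, we hide the answer inside an obfuscated circuit. This step adapts a construction of [GIK+23]. From them we take the combination of randomized response, keyless hashing, and two obfuscations with a witness indistinguishable proof. We use it to hide an arbitrary robust answer while keeping that answer recoverable with an **NP** oracle. An argument of Boyle, Chung and Pass [BCP14] lets us use indistinguishability obfuscation where [GIK+23] use differing-inputs obfuscation.

## 2 Preliminaries

### 2.1 (Computational) Differential Privacy

All objects are indexed by a security parameter $k$, which we assume to be sufficiently large. A dataset $D\in\mathcal X^n$ has $n=\mathrm{poly}(k)$ rows. The *distance* between two datasets is the number of rows in which they differ, and they are *adjacent* if it is at most one.

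**Definition 1 ([DMNS06, MPRV09]).** *A mechanism $M:\mathcal X^n\to\mathcal R$ is $(\varepsilon,\delta)$-differentially private if*
$$\Pr[M(D)\in S]\le e^\varepsilon\Pr[M(D')\in S]+\delta$$
*for all adjacent $D,D'$ and all $S\subseteq\mathcal R$. It is $\varepsilon$-DP if this holds with negligible $\delta$. It is $\varepsilon$-SIM-CDP if there is an $\varepsilon$-DP mechanism $M'$ such that, for every sequence of datasets $D$, polynomial-size circuits distinguish $M(D)$ from $M'(D)$ with only negligible advantage.*

For a language $\mathcal O$, we call a mechanism *$\mathcal O$-efficient* if it is sampled by polynomial-size circuits with $\mathcal O$-gates.

### 2.2 Utility

As in [GKY11, BCV16], a task is given by a utility function $u:\mathcal X^n\times\mathcal R\to\{0,1\}$. Rows and answers are bit strings of fixed polynomial lengths, and malformed strings are read as default values.

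**Definition 2 (Utility).** *A mechanism $M$ is* $\alpha$-useful *if $\Pr[u(D,M(D))=1]\ge\alpha$ for every $D$. An answer $r$ is* robust *for $D$ if $u(D',r)=1$ for every $D'$ within distance $n/8$ of $D$.*

### 2.3 Arithmetization

Let $\mathbb F$ be the field with $2^k$ elements.

**Theorem 2 ([Sha92, She92]).** *There are polynomials $T=T(k)\ge1$ and $\Delta=\Delta(k)\ge 1$ for which the following holds. Every quantified Boolean formula $\varphi$ of length $k$ has associated polynomials $f_0,\dots,f_T:\mathbb F^k\to\mathbb F$ of total degree at most $\Delta$ such that:*

1. *$f_0$ is constant and equals the truth value of $\varphi$.*
2. *$f_T$ can be evaluated in polynomial time given $\varphi$.*
3. *For $t<T$,*
$$f_t(z)=A_t\big(z,\,f_{t+1}(z^{[t,0]}),\,f_{t+1}(z^{[t,1]})\big),$$
*where $z^{[t,a]}$ is $z$ with coordinate $i_t$ set to $a$. The index $i_t$ and the function $A_t$ are computable in polynomial time given $\varphi$ and $t$.*

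By recursion, every $f_t$ can be evaluated in polynomial space.

### 2.4 Fingerprinting Codes

A word $a\in\{0,1\}^m$ is *consistent* with $Z\in\{0,1\}^{n\times m}$ if each $a_j$ occurs in column $j$ of $Z$. Let $Z_{-i}$ denote $Z$ without row $i$.

**Theorem 3 ([Tar08]; see [BUV14]).** *There is a constant $C$ such that, whenever $m\ge Cn^2\log(n/\xi)$, there is a joint distribution of a matrix $Z\in\{0,1\}^{n\times m}$ and a function $\mathrm{Trace}:\{0,1\}^m\to[n]\cup\{\bot\}$ such that every randomized function $B$ satisfies:*

1. *$\Pr[B(Z)\text{ is consistent with }Z\text{ and }\mathrm{Trace}(B(Z))=\bot]\le\xi$.*
2. *$\Pr[\mathrm{Trace}(B(Z_{-i}))=i]\le\xi$ for every $i$.*

### 2.5 Cryptographic Tools

These tools are needed only for the task with a SIM-CDP mechanism. Fix a constant $\theta>0$.

*Zaps* [DN07] are two-message proofs for **NP** with perfect completeness. Almost every first message admits no proof of any false statement of the given length. For every first message, proofs made from two witnesses for the same statement are computationally indistinguishable. We fix a sound first message as advice, so our proofs are non-interactive and perfectly sound.

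**Definition 3 (Obfuscation [BGI+12, JLS21]).** *A* sub-exponentially secure indistinguishability obfuscator *is a probabilistic polynomial-time algorithm $\mathrm{iO}(1^\lambda,C)$ that always outputs a circuit equivalent to $C$ and has the following property. For every polynomial $p$ and all large $\lambda$, circuits of size $p(\lambda)$ have advantage at most $2^{-\lambda^\theta}$ in distinguishing the obfuscations of two equivalent circuits of the same size, when that size is at most $p(\lambda)$.*

**Definition 4 (Incompressible Sets, cf. [BKP18, BL18]).** *Sets $W_\lambda\subseteq\{0,1\}^{\mathrm{poly}(\lambda)}$, recognized by polynomial-size circuits, are* incompressible *if $|W_\lambda|\ge2^{\lambda^\theta}$ and the following holds. For every probabilistic algorithm with polynomial-length advice and running time $2^{\lambda^\theta}$, there is a polynomial $K$ such that the algorithm outputs $K(\lambda)$ distinct elements of $W_\lambda$ with only negligible probability.*

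For example, $W_\lambda$ can be the largest fiber of a keyless hash function $\{0,1\}^{2\lambda}\to\{0,1\}^\lambda$ that is multi-collision-resistant against sub-exponential time [BKP18].

## 3 Separating CDP and Differential Privacy by PSPACE

**Theorem 4 (Main).** *For every constant $\varepsilon\in(0,1]$ there is a polynomial $n_0$ such that, for every polynomial $n\ge n_0$, there is a polynomial-time utility function $u$ on $n$ rows with the following properties.*

1. *The task has a non-private polynomial-time solution. It also has an $\varepsilon$-DP, $(1-\mathrm{negl}(k))$-useful mechanism running in polynomial space.*
2. *Let $\varepsilon'\le k/2$ and $\alpha\ge2n\delta+1/\mathrm{poly}(k)$. If an $\mathcal O$-efficient mechanism is $(\varepsilon',\delta)$-differentially private and $\alpha$-useful for all large $k$, then $\mathbf{PSPACE}\subseteq\mathbf{PH}^{\mathcal O}$.*

*If the three tools of Sect. 2.5 exist, then there is a utility function $\tilde u$ satisfying Items 1 and 2 and also:*

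3. *The task has a polynomial-time, $\varepsilon$-SIM-CDP, $(1-\mathrm{negl}(k))$-useful mechanism.*

*The function $\tilde u$ and its mechanisms take polynomial-length advice depending only on $k$.*

*Remark 1.* Every simulator of the mechanism in Item 3 is useful, because $\tilde u(D,\cdot)$ is an efficient test. So Item 2 applies to all of its simulators. This also explains why the reduction uses the polynomial hierarchy: an efficient reduction that only draws samples could not tell a simulator from the efficient mechanism.

### 3.1 Construction

Take $n_0=C_0(T+1)k/\varepsilon^2$ for a sufficiently large constant $C_0$. Let $m=\mathrm{poly}(k)$ satisfy Theorem 3 with $\xi=2^{-k}$, and let $L=6m\Delta$. Fix $4m$ elements of $\mathbb F$, including $0$, and call them *ports*.

A *claim* is a tuple $v=(\varphi,c,\gamma,g)$ consisting of:

- a quantified Boolean formula $\varphi$ of length $k$;
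- a *tag* $c\in\mathbb F$ that is not a port;
- a polynomial curve $\gamma:\mathbb F\to\mathbb F^k$ of degree less than $6m$;
- a univariate polynomial $g$ of degree at most $L$.

The claim is *true at layer $t$* if $g=f_t\circ\gamma$, where $f_t$ is associated with $\varphi$, and *false* otherwise. For a false claim, the set
$$\mathrm{Roots}_t(v)=\{x\in\mathbb F:g(x)=f_t(\gamma(x))\}$$
has at most $L$ elements.

A claim $v'=(\varphi,c',\gamma',g')$ at layer $t+1$ *supports* $v$ at layer $t$ if there are ports $p_0,p_1$ with
$$\gamma'(p_a)=\gamma(c')^{[t,a]}\ \ (a=0,1)\qquad\text{and}\qquad g(c')=A_t\big(\gamma(c'),g'(p_0),g'(p_1)\big).$$

**Lemma 1.** *If a true claim $v'$ at layer $t+1$ supports a false claim $v$ at layer $t$, then the tag of $v'$ lies in $\mathrm{Roots}_t(v)$.*

*Proof.* We have $g'(p_a)=f_{t+1}(\gamma(c')^{[t,a]})$. Theorem 2 then gives $g(c')=f_t(\gamma(c'))$. ∎

A *table* has $n$ rows. Each row holds one claim for every layer $t\in\{0,\dots,T\}$ and column $j\in[m]$. A table is *$(\varphi,b)$-admissible* if:

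1. All of its claims have formula $\varphi$.
2. Each column of each layer contains at most two distinct claims.
3. For $t<T$, every claim in layer $t+1$ supports every claim in layer $t$, across all rows and columns.
4. Every claim in layer $0$ has $g(0)=b$, and every claim in layer $T$ is true.

*Definition of Utility Function $u$.* A dataset is a pair of tables $D=(H_0,H_1)$, and individual $i$ holds row $i$ of both. It is *admissible* if, for some $\varphi$, each $H_b$ is $(\varphi,b)$-admissible.

An answer is a triple $(b,t,E)$ with $b\in\{0,1\}$, $t\in[T]$, and $E\subseteq\mathbb F$ of size at most $L$. We say that $(t,E)$ *covers* a table if every column of layer $t$ contains a claim whose tag is in $E$. Define
$$u(D,(b,t,E))=1\iff D\text{ is not admissible, or }(t,E)\text{ covers }H_b .$$
This function is computable in polynomial time, since truth is checked only at layer $T$.

*Remark 2.* The data universe depends on $n$ only through $m$, and increasing $m$ polynomially does no harm. So for any constant $a$, a single task satisfies Items 1 and 2 for all $n_0\le n\le k^a$.

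The second task needs two ingredients, whose proofs are in Appendix A. Let $s\ge k$ be the bit length of a dataset for $u$, and choose $\lambda=\mathrm{poly}(k)$ with $\lambda^\theta\ge s^2$.

**Lemma 2 (Sketches).** *There is an efficient $(\varepsilon/2,0)$-differentially private mechanism $\mathrm{Sk}$ and an efficient predicate "$y$ accepts $D'$" with the following properties. A sketch $y\leftarrow\mathrm{Sk}(D)$ accepts $D$ with probability at least $1-2^{-k}$. It accepts any fixed $D'$ at distance more than $n/8$ from $D$ with probability at most $2^{-k}$.*

**Lemma 3 (Keys).** *There is a partial map from $W_\lambda$ to $\{0,1\}^s$, computed by a polynomial-size circuit, under which every dataset has between $1$ and $2^{2s+2}$ preimages. We call these preimages the* keys *of the dataset.*

*Definition of Utility Function $\tilde u$.* For a sketch $y$ and an answer $r$, let $C_{y,r}(w)=1$ if and only if $w$ is a key of a dataset $D'$ such that $y$ accepts $D'$ and $u(D',r)=1$. Pad these circuits to a common size, large enough also for the hybrid circuits of Lemma 6 below. Call a pair $(\hat C_1,\hat C_2)$ *well-formed* if
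$$\hat C_i=\mathrm{iO}(1^\lambda,C_{y,r};\omega)\quad\text{for some } i\in\{1,2\},\ y,\ r\text{ and coins }\omega.$$
This is an **NP** statement.

A row for $\tilde u$ is a pair $(x_i,w_i)$, where $x_i$ is a row for $u$ and $w_i$ is a string of the same length as a key. Write $D=(x_1,\dots,x_n)$ and $w=w_1\oplus\dots\oplus w_n$. An answer $(\hat C_1,\hat C_2,\pi)$ has utility $1$ if and only if either

- $w$ is not a key of $D$, or
- $\pi$ is a valid proof that the pair is well-formed, and $\hat C_1(w)=\hat C_2(w)=1$.

### 3.2 A Differentially Private Algorithm in Polynomial Space

**Proposition 1.** *There is a deterministic polynomial-time algorithm $S^{\rm fast}$ that always outputs a robust answer for $u$. There is an $(\varepsilon/2)$-DP polynomial-space mechanism $S^{\rm unb}$ that outputs a robust answer with probability $1-\mathrm{negl}(k)$.*

The algorithm $S^{\rm fast}$ outputs $(0,1,E)$, where $E$ contains the tag of a most frequent claim in each column of layer $1$ of $H_0$. To see that this answer is robust, let $D'$ be admissible and within distance $n/8$ of $D$. Each column of $D'$ has a claim occurring at least $n/2$ times. The most frequent claim in that column of $D$ thus occurs at least $3n/8$ times, so it also occurs in that column of $D'$.

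For the private algorithm, let $N_D(b,t,v)$ be the number of rows of $H_b$ that contain $v$ somewhere in layer $t$. Set $G=n/(12(T+1))$, so that $\varepsilon G/4\ge k$.

---

**Algorithm 1.** $S^{\rm unb}$

**Input:** Dataset $D=(H_0,H_1)$

1. The candidates are $\bot$ and all triples $(b,t,v)$ such that $N_D(b,t,v)\ge1$ and $v$ is false at layer $t$.
2. Give $\bot$ the score $n/4$. Give $(b,t,v)$ the score $\min\{N_D(b,t,v),\,n/3\}+tG$.
3. Select a candidate with probability proportional to $\exp(\varepsilon\cdot\mathrm{score}/4)$.
4. If it is $(b,t,v)$ with $t<T$, output $(b,t+1,\mathrm{Roots}_t(v))$. Otherwise output a default answer.

---

There are at most $Q=2(T+1)mn+1$ candidates. Steps 1 and 4 run in polynomial space by enumerating $\mathbb F$. Step 3 can be implemented up to statistical distance $2^{-k}$, which affects only the negligible terms below.

**Lemma 4.** *$S^{\rm unb}$ is $(\varepsilon/2)$-DP.*

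*Proof.* Fix adjacent $D,D'$, and consider running Step 3 on the union of their candidate sets. Scores change by at most $1$, so the two resulting distributions are within a factor $e^{\varepsilon/2}$ of each other [MT07].

A triple that is not a candidate for $D$ has $N_D=0$. Its score on $D$ is at most $TG\le n/4-G$, so its weight is at most $e^{-k}$ times that of $\bot$. Enlarging the candidate set therefore changes the distribution on $D$ by at most $Qe^{-k}$ in statistical distance, and likewise on $D'$. Step 4 is post-processing. ∎

**Lemma 5.** *With probability at least $1-Qe^{-k}$, the answer $S^{\rm unb}(D)$ is robust for $D$.*

*Proof.* With this probability, the selected score exceeds the maximum score minus $G$. Assume that it does. Let $D'$ be any admissible dataset within distance $n/8$, with formula $\varphi$. Call a claim *heavy* in a column of $D'$ if it occurs there at least $n/2$ times. Every column has a heavy claim, and its count $N_D$ is at least $3n/8\ge n/3$.

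Consider the table of $D'$ whose index differs from the truth value of $\varphi$. All its layer-$0$ claims are false, so the maximum score is at least $n/3$. The selected score then exceeds $n/3-G\ge n/4$. Hence the selected candidate is a triple $(b,t,v)$, and
$$N_D(b,t,v)>n/3-(T+1)G=n/4 .$$
It follows that $v$ occurs in layer $t$ of table $b$ of $D'$. Since $v$ is false, $t<T$.

Let $v'$ be heavy in any column of layer $t+1$ of that table. If $v'$ were false, it would have score $n/3+(t+1)G$, which is at least $G$ more than the selected score. So $v'$ is true. It supports $v$, and Lemma 1 places its tag in $\mathrm{Roots}_t(v)$. The output therefore covers table $b$ of $D'$. ∎

This proves Proposition 1, and with it Item 1 for $u$.

### 3.3 A SIM-CDP Algorithm

Algorithm 2 turns a mechanism $S$ for $u$ into one for $\tilde u$. Let $M^{\rm CDP}=\mathrm{Seal}[S^{\rm fast}]$ and $M^{\rm unb}=\mathrm{Seal}[S^{\rm unb}]$.

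---

**Algorithm 2.** $\mathrm{Seal}[S]$

**Input:** Rows $(x_i,w_i)$, with $D=(x_1,\dots,x_n)$

1. Independently sample $y\leftarrow\mathrm{Sk}(D)$ and $r\leftarrow S(D)$.
2. Let $\hat C_1,\hat C_2$ be independent obfuscations of $C_{y,r}$.
3. Let $\pi$ prove that the pair is well-formed, using the witness for $\hat C_1$.
4. Output $(\hat C_1,\hat C_2,\pi)$.

---

Both mechanisms are $(1-\mathrm{negl}(k))$-useful, by Lemma 2 and Proposition 1. The first runs in polynomial time. The second runs in polynomial space, and it is $\varepsilon$-DP by composition and post-processing. It remains to compare them.

We use the following form of the extraction argument of [BCP14], proved in Appendix A. For circuits $C_0,C_1$ on $\ell$-bit integers, let the *hybrid circuit* $C^a$ agree with $C_1$ on inputs below $a$ and with $C_0$ elsewhere. All of these circuits are padded to the same size.

**Lemma 6.** *Suppose $C_0,C_1$ differ on at most $B$ inputs, and a circuit $A$ distinguishes their obfuscations with advantage at least $\beta$. Suppose also that $A$ has advantage at most $\zeta\le\beta/(4B(\ell+2))$ on any two equivalent circuits of this size. Then, given $C_0,C_1,A,B,\beta$, one can find an input on which $C_0,C_1$ differ with probability at least $1/2$, in time $\mathrm{poly}(B,1/\beta,\lambda,|A|,|C_0|)$.*

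**Proposition 2.** *$M^{\rm CDP}$ is $\varepsilon$-SIM-CDP, with simulator $M^{\rm unb}$.*

*Proof.* Suppose that for infinitely many $k$, a polynomial-size circuit distinguishes the two mechanisms on some input with inverse-polynomial advantage. Let $r=S^{\rm fast}(D)$. By Lemma 5 and averaging, we may fix the output of $S^{\rm unb}(D)$ to a robust answer $r'$ and retain inverse-polynomial advantage.

Let $X(r_1,r_2,i)$ be the following distribution: sample $y\leftarrow\mathrm{Sk}(D)$, obfuscate $C_{y,r_1}$ and $C_{y,r_2}$, and prove well-formedness using the witness for circuit $i$. Some consecutive pair in
$$X(r,r,1),\quad X(r,r',1),\quad X(r,r',2),\quad X(r',r',2),\quad X(r',r',1)$$
is distinguished with advantage $2\beta=1/\mathrm{poly}(k)$ for infinitely many $k$. Witness indistinguishability rules out the second and fourth steps.

In the first and third steps, the proof does not use the coins of the obfuscation that changes. We therefore obtain polynomial-size circuits $A_y$, constructible from $y$ and polynomial-length advice, with the following property. With probability at least $\beta$ over $y$, the circuit $A_y$ distinguishes the obfuscations of $C_{y,r}$ and $C_{y,r'}$ with advantage at least $\beta$.

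These two circuits can differ only on keys, of which there are at most $B=2^{3s+2}$. Since $\zeta\le2^{-s^2}$, Lemma 6 applies. Define a *trial* as follows: sample $y$, run the extractor up to its time bound, and keep its output only if the two circuits differ on it. A trial takes time $2^{O(s)}$ and produces a key with probability at least $\beta/2$.

No particular key $w'$ is likely to be produced. Let $D'$ be its dataset. If the circuits differ on $w'$, then $y$ accepts $D'$ and $u(D',r)\ne u(D',r')$. Both answers are robust for $D$, so $D'$ is at distance more than $n/8$ from $D$. By Lemma 2, a trial produces $w'$ with probability at most $2^{-k}$.

Now run $\lfloor2^{k/2}\rfloor$ independent trials. Whatever the earlier outcomes, each trial produces a new key with probability at least $\beta/2-2^{-k/2}\ge\beta/4$. With overwhelming probability we obtain $2^{\Omega(k)}$ distinct elements of $W_\lambda$. The algorithm uses polynomial-length advice and time $2^{O(s)}\le2^{\lambda^\theta}$, contradicting Definition 4. ∎

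This proves Items 1 and 3 for $\tilde u$.

### 3.4 PSPACE-Hardness of Differential Privacy

We first show that a table arguing for the correct truth value cannot be covered privately.

*Construction of a Re-identifiable Table Distribution.* Let $b$ be the truth value of $\varphi$. We sample a true claim $v_{t,j,\sigma}$ for every layer $t$, column $j$ and bit $\sigma$.

1. Choose all tags $c_{t,j,\sigma}$ independently and uniformly among the non-ports.
2. Choose the curves of layer $0$ independently and uniformly.
3. For $t=1,\dots,T$, choose each $\gamma_{t,j,\sigma}$ independently and uniformly among the curves of degree less than $6m$ that map the $4m$ ports, in a fixed order, to the points
$$\gamma_{t-1,j',\sigma'}(c_{t,j,\sigma})^{[t-1,a]},\qquad j'\in[m],\ \ \sigma',a\in\{0,1\}.$$
4. Set $g_{t,j,\sigma}=f_t\circ\gamma_{t,j,\sigma}$.

Independently sample $(Z,\mathrm{Trace})$ from Theorem 3. Row $i$ of the table holds $v_{t,j,Z_{ij}}$ in layer $t$ and column $j$. Call this distribution $\mathcal H_\varphi$. By Theorem 2, it is supported on $(\varphi,b)$-admissible tables.

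**Lemma 7.** *Each tag $c_{t,j,\sigma}$ is independent of the collection of all claims other than $v_{t,j,\sigma}$.*

*Proof.* Condition on all other tags and on all other claims in layers up to $t$. These were sampled without reference to $c_{t,j,\sigma}$, which therefore remains uniform.

The later layers depend on $v_{t,j,\sigma}$ only through the values of its curve at the tags of layer $t+1$. There are at most $2m$ such tags, and none is a port. A uniform curve of degree less than $6m$ takes independent uniform values at any $6m$ distinct points. So the values at these tags have the same distribution whatever values are prescribed at the $4m$ ports, and hence whatever $c_{t,j,\sigma}$ is. ∎

**Lemma 8.** *Let $M$ be an $(\varepsilon',\delta)$-differentially private mechanism on tables, with $\varepsilon'\le k/2$, that outputs either $\bot$ or a pair $(t,E)$ with $t\in[T]$ and $|E|\le L$. Then*
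$$\Pr_{H\leftarrow\mathcal H_\varphi}[M(H)\text{ covers }H]\le n\delta+2^{-\Omega(k)}.$$

*Proof.* From the output $(t,E)$, form $a\in\{0,1\}^m$ by setting $a_j=1$ if and only if $c_{t,j,1}\in E$. On output $\bot$, set $a=0^m$.

Suppose the output covers $H$. Then $a_j=1$ for every all-one column of $Z$. So $a$ can be inconsistent with $Z$ only if $c_{t,j,1}\in E$ for some all-zero column $j$. Fix $t,j$, and condition on a matrix $Z$ whose column $j$ is zero. The table is then built without $v_{t,j,1}$. By Lemma 7, that claim's tag lies in the output list with probability at most $L/(2^k-4m)$. A union bound gives
$$\Pr[M(H)\text{ covers }H\text{ and }a\text{ is inconsistent}]\le \frac{TmL}{2^k-4m}.$$

The claims are independent of $(Z,\mathrm{Trace})$, so $a$ is a randomized function of $Z$. By Theorem 3, it is consistent yet traces to $\bot$ with probability at most $2^{-k}$.

Finally, replace row $i$ of $H$ by a fixed default row. The resulting word is a randomized function of $Z_{-i}$, so it traces to $i$ with probability at most $2^{-k}$. Apply differential privacy for each fixing of the claims and of $(Z,\mathrm{Trace})$, and then average. On the original table this gives
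$$\Pr[\mathrm{Trace}(a)=i]\le e^{\varepsilon'}2^{-k}+\delta\le 2^{-k/4}+\delta.$$
Summing over $i$ and adding the two earlier bounds proves the lemma. ∎

**Proposition 3.** *Item 2 of Theorem 4 holds for $u$.*

*Proof.* Let $M$ be as in Item 2, with $\alpha\ge2n\delta+1/q$ for a polynomial $q$. We use $M$ to decide a formula $\varphi$ of length $k$. Let $\mathcal A_b$ be the set of $(\varphi,b)$-admissible tables, which is recognizable in polynomial time.

Both sets are nonempty. To see this, sample claims as above and fill each layer $t$ with copies of $v_{t,1,0}$. Then replace the polynomial of the layer-$0$ claim by the affine function that takes the value $b$ at $0$ and the value $f_0$ at $c_{1,1,0}\neq0$.

For $H_0\in\mathcal A_0$ and $H_1\in\mathcal A_1$, let $p_b(H_0,H_1)$ be the probability that $M(H_0,H_1)$ names table $b$ and covers it. Usefulness gives $p_0+p_1\ge\alpha$. Regard $p_0-p_1$ as the payoff of a succinct zero-sum game, as in [FIKU08]. Fixing either table makes $M$ a differentially private mechanism on the other, so Lemma 8 applies.

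*Case 1: $\varphi$ is true.* For every $H_0\in\mathcal A_0$,
$$\mathop{\mathbb E}_{H_1\leftarrow\mathcal H_\varphi}[p_0-p_1]\ \ge\ \alpha-2\,\mathbb E[p_1]\ \ge\ 1/q-2^{-\Omega(k)}.$$
By Hoeffding's inequality and a union bound over $\mathcal A_0$, some list of $O(q^2s)$ tables from $\mathcal A_1$ has average payoff at least $1/(2q)$ against every $H_0\in\mathcal A_0$.

*Case 2: $\varphi$ is false.* Symmetrically, $\mathbb E_{H_0\leftarrow\mathcal H_\varphi}[p_0-p_1]<0$ for every $H_1\in\mathcal A_1$. So every list from $\mathcal A_1$ has negative average payoff against some $H_0\in\mathcal A_0$.

Given the circuit for $M$, a list, and $H_0$, sampling distinguishes average payoff at least $1/(2q)$ from negative average payoff. This test is in promise-$\mathbf{BPP}^{\mathcal O}$, and hence is decided on its promise by a $\Pi_2^{\mathcal O}$ predicate [Lau83]. Quantifying existentially over the list and universally over $H_0$ decides $\varphi$ in $\Sigma_3^{\mathcal O}$, with the circuit as advice.

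We have shown that $\mathbf{PSPACE}\subseteq\mathbf P^{Y}/\mathrm{poly}$ for some $Y\in\mathbf{PH}^{\mathcal O}$. The advice is removed in the standard way [LFKN92]. The honest prover in the interactive proof for **PSPACE** runs in polynomial space, so it has polynomial-size $Y$-oracle circuits. Merlin sends such a circuit, and Arthur runs the protocol against it. Thus $\mathbf{PSPACE}\subseteq\mathbf{MA}^Y\subseteq\mathbf{PH}^{\mathcal O}$. ∎

**Proposition 4.** *Item 2 of Theorem 4 holds for $\tilde u$.*

*Proof.* From a mechanism $M$ for $\tilde u$ we build a mechanism $M'$ for $u$, using an additional **NP** oracle. On input $D$, it does the following.

1. Find the lexicographically first key $w$ of $D$, and choose $w_1,\dots,w_n$ uniformly subject to $\bigoplus_i w_i=w$.
2. Run $M$ on the rows $(x_i,w_i)$ to obtain $(\hat C_1,\hat C_2,\pi)$.
3. If the pair is well-formed, find the first witness $(i,y,r,\omega)$ and output $r$. Otherwise output a default answer.

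Suppose $D,D'$ differ only in row $i$. In both executions the strings $w_j$ with $j\ne i$ are uniform and independent, so we can couple them to be equal. The two inputs to $M$ are then adjacent. Step 3 is post-processing, so $M'$ is $(\varepsilon',\delta)$-differentially private.

Whenever $M$ succeeds, soundness implies that a witness exists in Step 3. For that witness, $C_{y,r}(w)=\hat C_i(w)=1$, and so $u(D,r)=1$. Hence $M'$ is $\alpha$-useful. Now apply Proposition 3 to the join of $\mathcal O$ and SAT, whose polynomial hierarchy is $\mathbf{PH}^{\mathcal O}$. ∎

This completes the proof of Theorem 4.

## 4 Limits of the Separation

We now show that no task is harder. The proof follows the parallel multiplicative-weights approach used to place quantum games and no-signaling proofs in **PSPACE** [JW09, Ito10].

### 4.1 Privacy and Utility as Convex Constraints

View a mechanism as a family $p=(p_D)$ of distributions on $\mathcal R$. For $\Lambda\ge1$, define one function for each ordered pair of distinct adjacent datasets and one for each dataset:
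$$F_{D,D'}(p)=\sum_r\max\{0,\,p_D(r)-\Lambda p_{D'}(r)\}-\delta,\qquad F_D(p)=\alpha-\sum_r p_D(r)u(D,r).$$
The mechanism is $(\ln\Lambda,\delta)$-differentially private and $\alpha$-useful exactly when all of these are at most $0$. Index them as $F_j$. Each is convex, takes values in $[-1,1]$, and involves at most two datasets. Each has an explicit subgradient with entries in $\{0,1,-1,-\Lambda\}$.

We use the usual regret bound for multiplicative weights [AHK12]. With $N$ experts and losses in $[-1,1]$, the average regret is at most $\eta$ after $O(\eta^{-2}\log N)$ rounds. This remains true if losses are rounded to multiples of $\eta/4$. The weights can then be taken to be integer powers of a fixed rational number.

### 4.2 Result and Proof

**Theorem 5.** *Let $u$ be computable in polynomial time, and let $\varepsilon=O(\log k)$, $\delta$ and $\alpha$ be computable in time $\mathrm{poly}(k)$. Suppose $u$ has an $(\varepsilon,\delta)$-differentially private, $\alpha$-useful mechanism. Then for every polynomial $q$, it has an $(\varepsilon,\delta+1/q)$-differentially private, $(\alpha-1/q)$-useful mechanism that uses polynomial space and polynomially many coins. If $u$ takes advice, the mechanism takes the same advice.*

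*Proof.* Choose an inverse-polynomial rational $\eta\le1/(20e^\varepsilon q)$ and a rational $\Lambda\in[e^\varepsilon,e^\varepsilon+\eta]$. The given mechanism $p^*$ satisfies $F_j(p^*)\le0$ for all $j$.

*Inner loop.* Let $\mu$ be a distribution on the constraints with full support, and put $F=\sum_j\mu_jF_j$. Let $\omega_D$ be the total weight of the constraints involving $D$, so that $\sum_D\omega_D\le2$.

Run one learner for each dataset, with experts $\mathcal R$. In round $\tau$ the learners jointly play $p^\tau$. Learner $D$ receives the loss vector $\nabla_DF(p^\tau)/(\Lambda\omega_D)$, where $\nabla_D$ denotes the $D$-block of the subgradient. Its entries lie in $[-1,1]$. After polynomially many rounds, the average $\bar p$ satisfies
$$F(\bar p)\le F(p^*)+\mathop{\mathbb E}_\tau\langle\nabla F(p^\tau),\,p^\tau-p^*\rangle\le\sum_D\Lambda\omega_D\eta\le2\Lambda\eta .$$

*Outer loop.* Run one learner whose experts are the constraints. When it plays $\mu$, compute $\bar p$ by the inner loop and give expert $j$ the loss $-F_j(\bar p)$. Let $\hat p$ be the average of these responses over polynomially many rounds. Convexity and the regret bound give
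$$F_j(\hat p)\le2\Lambda\eta+\eta\qquad\text{for every }j.$$
Replacing $\Lambda$ by $e^\varepsilon$ costs at most another $\eta$. So $\hat p$ loses at most $1/(2q)$ in $\delta$ and in usefulness.

*Space.* The state after each round is an exponentially long array of polynomially bounded integers, namely the cumulative rounded losses. Any entry can be computed in polynomial space given access to earlier arrays. The arithmetic is exact, because each learner's probabilities have a common denominator of polynomial length, as do averages of polynomially many such distributions.

The total number of rounds is polynomial. Recomputing entries recursively therefore evaluates $\hat p_D(r)$ in polynomial space. Scanning the cumulative probabilities then samples $\hat p_D$ to within statistical distance $2^{-k}$, using polynomially many coins. This error fits in the remaining slack. ∎

**Corollary 1.** *The following are equivalent.*

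1. $\mathbf{BPP}=\mathbf{PSPACE}$.
2. *Every polynomial-time utility function with a $1$-DP, $(1-\mathrm{negl}(k))$-useful mechanism has a probabilistic polynomial-time mechanism that is $(1,1/n^2)$-differentially private and $2/3$-useful for all large $k$.*

*The equivalence also holds if Item 2 is restricted to tasks solvable in polynomial time without privacy.*

*Proof.* Assume Item 1. Apply Theorem 5 with $\alpha=0.9$, $\delta=1/(2n^2)$ and $q=10n^2$. Given the dataset and the coins, the output can be computed in probabilistic polynomial time with error $2^{-k}$. This gives Item 2.

Assume Item 2. We first show that $\mathbf{NP}\subseteq\mathbf{BPP}$. Consider datasets of $n=10k$ rows $(\psi_i,a_i)$, each holding a Boolean formula of length $k$ and an assignment. If all the formulas equal some $\psi$ and $a_1$ satisfies $\psi$, the answer must satisfy $\psi$. Otherwise any answer is good.

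Without privacy, output $a_1$. With privacy, select a formula by the exponential mechanism on counts, and output its first satisfying assignment if it has one. So Item 2 supplies an efficient mechanism. For satisfiable $\psi$, the dataset of $n$ copies of $(\psi,0^k)$ is adjacent to one with a satisfying assignment in its first row. On the former dataset, the mechanism therefore finds a satisfying assignment with probability at least $(2/3-1/n^2)/e$.

Thus $\mathbf{NP}\subseteq\mathbf{BPP}$, which implies $\mathbf{PH}\subseteq\mathbf{BPP}$ [Zac88]. Applying Item 2 to the function $u$ of Theorem 4, with an empty oracle, gives $\mathbf{PSPACE}\subseteq\mathbf{PH}\subseteq\mathbf{BPP}$. ∎

## A Deferred Proofs

### A.1 Proof of Lemma 2

Let $\eta$ be a power of two in $(\varepsilon/20,\varepsilon/10]$. For each row, choose an independent random affine function $h_i$ over $\mathbb F_2$ with one output bit. Release $h_i$ together with a bit $y_i$ that equals $h_i(x_i)$ with probability $1/2+\eta$. This is $(\varepsilon/2,0)$-differentially private, since $(1+2\eta)/(1-2\eta)\le e^{\varepsilon/2}$.

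The sketch accepts $D'$ if $h_i(x_i')=y_i$ for at least $(1/2+\eta)n-\eta n/16$ indices. These events are independent. Each has probability $1/2+\eta$ if $x_i'=x_i$, and probability $1/2$ otherwise. In both cases of the lemma, the expected count is at least $\eta n/16$ away from the threshold, on the correct side. Hoeffding's inequality bounds the error by $\exp(-\eta^2n/128)\le2^{-k}$. ∎

### A.2 Proof of Lemma 3

Let $d=\lfloor\log_2|W_\lambda|\rfloor-2s$, which is at least $s$. Choose a pairwise independent hash function $h$ with $d$-bit outputs. Declare $w\in W_\lambda$ a key of $D$ if $h(w)=D\|0^{d-s}$.

The number of keys of $D$ has mean $\mu\in[2^{2s},2^{2s+1})$ and variance at most $\mu$. By Chebyshev's inequality, it lies outside $(0,2\mu)$ with probability at most $2^{-2s}$. A union bound over the $2^s$ datasets shows that some $h$ works for all of them. Fix that $h$ as advice. ∎

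### A.3 Proof of Lemma 6

Let $p(a)$ be the probability that $A$ accepts an obfuscation of $C^a$. For a dyadic interval $I=[a,a')$, put $\mathrm{gap}(I)=|p(a)-p(a')|$, and let $N(I)$ count the differing inputs in $I$. If $N(I)=0$, then $\mathrm{gap}(I)\le\zeta$.

We claim that there is a nested sequence of dyadic intervals $I_0,\dots,I_\ell$, one at each depth, with $N(I_j)\ge1$ and
$$\mathrm{gap}(I_j)\ge\beta N(I_j)/B-(j+2)\zeta .$$
The whole domain serves as $I_0$. It contains a differing input because $\beta>\zeta$, and its gap is at least $\beta-2\zeta$. Given $I_j$, there are two cases.

- If one half has no differing inputs, take the other half, which loses at most $\zeta$.
- If both halves have differing inputs, one of them satisfies the bound, since their gaps sum to at least $\mathrm{gap}(I_j)$.

Every $I_j$ therefore has gap at least $3\beta/(4B)$.

Explore the dyadic intervals from the top. Estimate each gap to within $\beta/(8B)$ by sampling, and retain an interval only if its estimate is at least $\beta/(2B)$. When all estimates are accurate, every $I_j$ is retained and every retained interval contains a differing input. So at most $B$ intervals survive at each depth, and any survivor at depth $\ell$ is the desired input. There are $O(B\ell)$ estimates, so polynomially many samples for each make all of them accurate with probability at least $1/2$. ∎
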